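\documentclass[preprint]{elsarticle}

\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{remark}{\it Remark}[section]
\newtheorem{definition}{\it Definition}[section]
\newtheorem{theorem}{\it Theorem}[section]
\newtheorem{lemma}{\it Lemma}[section]

\newcommand{\tra}[1]{\,{\vphantom{#1}}^{\textsc{t}}\!{#1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bg}{\mathbf{g}}

\begin{document}

\title{A short proof of the convergence criterion for discrete Euler-Lagrange equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ryckelynck and Smoch determined the discretization operators for which the discrete Euler-Lagrange equations of every quadratic lagrangian tend to their classical counterparts. We give a short proof of their complete statement. The equations are never expanded: a single first order lemma is applied to the position, to the velocity and to the discrete momentum. The same argument covers lagrangians which are not quadratic.
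\end{abstract}

\maketitle

\section{Introduction}

The principle of least action has been discretized in two main ways. In the tradition going back to Cadzow \cite{Cad}, and surveyed by Marsden and West \cite{MW}, paths become finite sequences and the action becomes a sum. In the work of Cresson \cite{Cre} and of Cresson, Frederico and Torres \cite{CFT}, time stays continuous and only the velocity is changed, into a complex difference quotient with three terms. Ryckelynck and Smoch \cite{RS} carried the second construction over to the operators
\begin{equation}
\Box_\eps\bx(t)=\frac1\eps\sum_{\ell=-N}^N\gamma_\ell\,\bx(t+\ell\eps)\chi_{-\ell}(t),
\label{box}
\end{equation}
where the factor $\chi_{-\ell}(t)$ is $1$ if $t$ and $t+\ell\eps$ belong to the time interval and $0$ otherwise. They obtained the equations of motion
\begin{equation}
\Box_{-\eps}\nabla_{\dot\bx}\mathcal{L}(t,\bx,\Box_\eps\bx)+\nabla_{\bx}\mathcal{L}(t,\bx,\Box_\eps\bx)=0.
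\label{motion}
\end{equation}
Their main result \cite[Theorem 6.1]{RS} gives five conditions on $\Box_\eps$, each of which is necessary and sufficient for (\ref{motion}) to tend to the classical equations for every quadratic lagrangian. It concerns the equations themselves. Convergence of the solutions is another question, taken up in \cite{RS2,RS3}.

The only earlier proof that we know is the one in \cite{RS}. It obtains the limit of $\Box_\eps\bx$ from estimates on an integral kernel, and that of $\Box_{-\eps}\bx$ by reversing time. Its longest step writes (\ref{motion}) as a double sum and expands it by Taylor's formula. Three matrix coefficients must then be computed, and their remainders are bounded by means of three derivatives of the coefficients of $\mathcal{L}$.

Our first aim is to prove the whole theorem without these computations. We observe that $\Box_\eps$ commutes with $d/dt$ away from the endpoints. Hence the derivative of the discrete momentum converges, and this is all that is needed to pass to the limit under $\Box_{-\eps}$. A second aim is to show that neither the quadratic shape of $\mathcal{L}$ nor its higher derivatives play any role.

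The tools are classical. The two linear conditions (\ref{cons}) below, and the idea of testing the equations at $\bx=0$ and the operators on affine functions, are in \cite{RS}. Expressing such conditions by a generating polynomial is standard for linear multistep methods, see Dahlquist \cite{Dah}. Writing a difference quotient as a mean of the derivative is a textbook device, see for instance \cite[\S5.8.2]{Eva}. The limits of $\Box_\eps$ and $\Box_{-\eps}$ are composed in \cite[proof of Theorem 4.2]{RS3} in the special case of exponentials, on which both operators act by multiplication. What we add is the passage through the derivative of the momentum, which justifies this composition for all $\mathcal{C}^2$ curves and for time dependent coefficients.

Section 2 sets out the operators and their symbols. Section 3 writes both equations of motion in terms of momenta. Section 4 contains the lemma, the theorem and its proof, followed by some remarks. No result of the works quoted above is used in the proofs.

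As in \cite{RS}, we abbreviate the classical and the discrete Euler-Lagrange equations to C.E.L. and D.E.L.

\section{Notation and discretization operators}

We fix an interval $[a,b]$ and two integers $d,N\geq1$. The time delay satisfies $0<\eps<(b-a)/(4N)$, so that the safety interval $\mathcal{I}_S=[a+2N\eps,b-2N\eps]$ is not empty. The notation $\bg_\eps\to\bg$ always means locally uniform convergence in $]a,b[$: for every $\delta>0$, the function $\bg_\eps$ is defined on $[a+\delta,b-\delta]$ for small $\eps$, and tends uniformly to $\bg$ there as $\eps$ tends to $0$.

A function on $[a,b]$ is extended by zero before a difference operator is applied to it. This accounts for the factors $\chi_{-\ell}$ in (\ref{box}).

\begin{definition}
Given complex numbers $\gamma_{-N},\ldots,\gamma_N$ independent of $\eps$, we set, for $\bx:[a,b]\to\mathbb{C}^d$,
\begin{equation}
\Box_{\pm\eps}\bx(t)=\frac1\eps\sum_{\ell=-N}^N\gamma_\ell\,\bx(t\pm\ell\eps).
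\label{boxpm}
\end{equation}
These operators $\Box_\eps$ form the space $\mathcal{O}_{N,\eps}$. Those which satisfy $\Box_\eps1=0$ and $\Box_\eps t=1$ on $\mathcal{I}_S$ form the subset $\tilde{\mathcal{O}}_{N,\eps}$.
\end{definition}

\begin{definition}
The symbol of $\Box_\eps$ is $\rho(z)=\sum_{\ell=-N}^N\gamma_\ell z^\ell$. We call $\Box_\eps$ consistent if
\begin{equation}
\rho(1)=\sum_{\ell=-N}^N\gamma_\ell=0\quad\mbox{and}\quad\rho'(1)=\sum_{\ell=-N}^N\ell\gamma_\ell=1.
\label{cons}
\end{equation}
\end{definition}

Two particular operators occur in the theorem, namely
\[
\Box_\eps^{[1,0]}\bx(t)=\frac{\bx(t+\eps)-\bx(t)}{\eps},\qquad
\Box_\eps^{[1,-1]}\bx(t)=\frac{\bx(t+\eps)-2\bx(t)+\bx(t-\eps)}{\eps}.
\]
These expressions make sense for every real $t$. The corresponding symbols are $z-1$ and $z^{-1}(z-1)^2$.

\begin{remark}\rm
In $\Box_{-\eps}$ the shifts are reversed while the coefficients $\gamma_\ell/\eps$ are kept. This is the operator which appears in the equations of motion of \cite{RS}, namely the transpose of $\Box_\eps$ for the pairing $\int_a^b\tra{\bx}\mathbf{y}\,dt$.
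\end{remark}

\section{Classical and discrete equations for quadratic lagrangians}

A quadratic lagrangian is a function
\begin{equation}
\mathcal{L}(t,\bx,\dot\bx)=\frac12\tra{\dot\bx}P\dot\bx+\frac12\tra{\bx}Q\bx+\tra{\bx}R\dot\bx+\tra{J_1}\dot\bx+\tra{J_2}\bx+J_3
\label{lag}
\end{equation}
whose coefficients are real smooth functions of $t\in[a,b]$. Here $P,Q$ are symmetric $d\times d$ matrices, $R$ is a skew-symmetric one, $J_1,J_2$ are vectors and $J_3$ is a scalar. To a curve $\bx$ we attach its classical and discrete momenta, defined on $[a,b]$ by
\[
\bp=P\dot\bx-R\bx+J_1,\qquad \bp_\eps=P\Box_\eps\bx-R\bx+J_1.
\]
Then C.E.L. is the equation $E(\bx)=0$, where
\begin{equation}
\begin{split}
E(\bx)&=-\dot\bp+R\dot\bx+Q\bx+J_2\\
&=-P\ddot\bx+(-\dot P+2R)\dot\bx+(\dot R+Q)\bx-\dot J_1+J_2.
\end{split}
\label{cel}
\end{equation}
Likewise D.E.L., that is (\ref{motion}), is the equation $\Theta_\eps(\bx)=0$, where
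\begin{equation}
\begin{split}
\Theta_\eps(\bx)&=\Box_{-\eps}\bp_\eps+R\Box_\eps\bx+Q\bx+J_2\\
&=\Box_{-\eps}(P\Box_\eps\bx)-\Box_{-\eps}(R\bx)+R\Box_\eps\bx+Q\bx+\Box_{-\eps}J_1+J_2.
\end{split}
\label{del}
\end{equation}
The second lines are the expressions compared in \cite{RS}. We shall work with the first lines only.

\section{Convergence of D.E.L. to C.E.L.}

All the analysis in the proof is contained in the next lemma. Its point is that the function on which the operator acts may itself depend on $\eps$.

\begin{lemma}
Let $\Box_\eps$ be consistent and let $\bg\in\mathcal{C}^1([a,b],\mathbb{C}^d)$. For each $\eps$, let $\bg_\eps:[a,b]\to\mathbb{C}^d$ have a $\mathcal{C}^1$ restriction to $[a+N\eps,b-N\eps]$. Then
\[
\dot\bg_\eps\to\dot\bg\quad\mbox{implies}\quad\Box_{\pm\eps}\bg_\eps\to\pm\dot\bg.
\]
In particular, $\Box_{\pm\eps}\bg\to\pm\dot\bg$.
\label{lem}
\end{lemma}

\begin{proof}
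Let $t\in[a+2\delta,b-2\delta]$ and $N\eps<\delta$. The segment $[t-N\eps,t+N\eps]$ lies in $I=[a+\delta,b-\delta]$, where $\bg_\eps$ is $\mathcal{C}^1$. Since $\sum\gamma_\ell=0$, we have
\[
\Box_{\pm\eps}\bg_\eps(t)=\sum_{\ell=-N}^N\gamma_\ell\,\frac{\bg_\eps(t\pm\ell\eps)-\bg_\eps(t)}{\eps}
=\pm\sum_{\ell=-N}^N\ell\gamma_\ell\int_0^1\dot\bg_\eps(t\pm u\ell\eps)\,du.
\]
Each integrand tends to $\dot\bg(t)$ uniformly in $(t,u)$, because $\dot\bg_\eps$ tends to $\dot\bg$ uniformly on $I$ and $\dot\bg$ is uniformly continuous. Since $\sum\ell\gamma_\ell=1$, the lemma follows.
\end{proof}

The mode of convergence of the equations is that of \cite[Definition 6.1]{RS}.

\begin{definition}
D.E.L. is said to converge to C.E.L. when $\Theta_\eps(\bx)\to E(\bx)$ for every lagrangian (\ref{lag}) and every $\bx\in\mathcal{C}^2([a,b],\mathbb{R}^d)$.
\end{definition}

\begin{theorem}[Ryckelynck and Smoch]
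For $\Box_\eps\in\mathcal{O}_{N,\eps}$, each of the statements below implies all the others.
\begin{enumerate}
\item[(a)] D.E.L. converges to C.E.L.
\item[(b)] $\Box_\eps\bx\to\dot\bx$ for every $\bx\in\mathcal{C}^2([a,b],\mathbb{R}^d)$.
\item[(c)] $\Box_{-\eps}\bx\to-\dot\bx$ for every $\bx\in\mathcal{C}^2([a,b],\mathbb{R}^d)$.
\item[(d)] $\Box_\eps1\to0$ and $\Box_\eps t\to1$.
\item[(e)] $\Box_\eps$ belongs to $\tilde{\mathcal{O}}_{N,\eps}$.
\item[(f)] For some $k_1,\ldots,k_{2N-1}\in\mathbb{C}$ one has, for all $\bx$ and all $t\in[a,b]$,
\begin{equation}
\Box_\eps\bx(t)=\Box_\eps^{[1,0]}\bx(t)+\sum_{\ell=-(N-1)}^{N-1}k_{\ell+N}\,\Box_\eps^{[1,-1]}\bx(t-\ell\eps).
\label{dec}
\end{equation}
\end{enumerate}
\label{thm}
\end{theorem}

\begin{proof}
We show that each of the six statements is equivalent to (\ref{cons}).

\medskip\noindent
\emph{Each of $(a)$--$(e)$ implies} (\ref{cons}). On $\mathcal{I}_S$, formula (\ref{boxpm}) gives
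\begin{equation}
\Box_{\pm\eps}1=\frac{\rho(1)}{\eps},\qquad\Box_{\pm\eps}t=\frac{\rho(1)}{\eps}\,t\pm\rho'(1).
\label{aff}
\end{equation}
So $(e)$ implies (\ref{cons}). Moreover, (\ref{cons}) holds as soon as $\Box_{\pm\eps}1\to0$ and $\Box_{\pm\eps}t\to\pm1$ for one choice of the sign: the first limit forces $\rho(1)=0$, and the second then forces $\rho'(1)=1$. Statement $(d)$ consists of two such limits. Statements $(b)$ and $(c)$ provide them when applied to $\bx=\mathbf{v}$ and $\bx=t\mathbf{v}$, where $\mathbf{v}\in\mathbb{R}^d$ is a nonzero vector. Statement $(a)$ at $\bx=0$ reads $\Box_{-\eps}J_1\to-\dot J_1$, and provides them for $J_1=\mathbf{v}$ and $J_1=t\mathbf{v}$.

\medskip\noindent
(\ref{cons}) \emph{implies $(b)$--$(e)$}. Lemma \ref{lem} gives $(b)$ and $(c)$, and (\ref{aff}) gives $(d)$ and $(e)$.

\medskip\noindent
(\ref{cons}) \emph{implies $(a)$}. Let $\bx$ be of class $\mathcal{C}^2$. Lemma \ref{lem}, applied to the $\mathcal{C}^1$ functions $\bx$ and $\dot\bx$, gives $\Box_\eps\bx\to\dot\bx$ and $\Box_\eps\dot\bx\to\ddot\bx$. On $[a+N\eps,b-N\eps]$ all the points $t+\ell\eps$ lie in $[a,b]$, so that $\Box_\eps\bx$ is $\mathcal{C}^1$ there, with derivative $\Box_\eps\dot\bx$. Hence $\bp_\eps$ is $\mathcal{C}^1$ on the same interval, and
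\[
\dot\bp_\eps-\dot\bp=\frac{d}{dt}\bigl[P(\Box_\eps\bx-\dot\bx)\bigr]
=\dot P(\Box_\eps\bx-\dot\bx)+P(\Box_\eps\dot\bx-\ddot\bx)\to0.
\]
Lemma \ref{lem}, applied now to $\bp_\eps$ and $\bp$, gives $\Box_{-\eps}\bp_\eps\to-\dot\bp$. By (\ref{cel}) and (\ref{del}),
\[
\Theta_\eps(\bx)-E(\bx)=(\Box_{-\eps}\bp_\eps+\dot\bp)+R(\Box_\eps\bx-\dot\bx)\to0.
\]

\medskip\noindent
(\ref{cons}) \emph{is equivalent to $(f)$}. The right hand side of (\ref{dec}) is the operator with symbol
\[
z-1+z^{-N}(z-1)^2K(z),\qquad K(z)=\sum_{\ell=-(N-1)}^{N-1}k_{\ell+N}\,z^{N-1-\ell},
\]
and $K$ is an arbitrary polynomial of degree at most $2N-2$. Two operators of $\mathcal{O}_{N,\eps}$ are equal exactly when their symbols are, since for $t\in\mathcal{I}_S$ the $2N+1$ values $\bx(t+\ell\eps)$ may be chosen freely. Thus $(f)$ says that $(z-1)^2$ divides $z^N(\rho(z)-z+1)$, a polynomial of degree at most $2N$. This happens if and only if $\rho(z)-z+1$ and its derivative vanish at $z=1$, which is (\ref{cons}).
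\end{proof}

\begin{remark}\rm
Near the endpoints, the point $t-\ell\eps$ in (\ref{dec}) may leave $[a,b]$, and the extension by zero is what gives that term a meaning. One may instead require (\ref{dec}) only on $\mathcal{I}_S$, where no convention is needed. The last step of the proof shows that the two readings are equivalent.
\end{remark}

\begin{remark}\rm
One cannot reach $(a)$ by merely composing the limits $(b)$ and $(c)$, since $\Box_{-\eps}$ has a norm of order $1/\eps$. For instance, $g_\eps(t)=\eps\cos(\pi t/\eps)$ tends uniformly to $0$, whereas for $\rho(z)=z-1$ we have $\Box_{-\eps}g_\eps(t)=-2\cos(\pi t/\eps)$ on $\mathcal{I}_S$. This is the difficulty which the second order expansions of \cite{RS} are meant to overcome. Here it is settled by the one-line formula for $\dot\bp_\eps-\dot\bp$, and it is enough that $P,R,J_1$ be $\mathcal{C}^1$ and that $Q,J_2$ be continuous.
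\end{remark}

\begin{remark}\rm
The proof of $(a)$ is not tied to quadratic lagrangians. Let $\mathcal{L}$ be $\mathcal{C}^2$ on $[a,b]\times\mathbb{R}^d\times\mathbb{C}^d$ and holomorphic in the velocity. If the $\gamma_\ell$ are real, it suffices that $\mathcal{L}$ be $\mathcal{C}^2$ on $[a,b]\times\mathbb{R}^d\times\mathbb{R}^d$. For a $\mathcal{C}^2$ curve $\bx$, put $F=\nabla_{\dot\bx}\mathcal{L}$, $\bp=F(t,\bx,\dot\bx)$ and $\bp_\eps=F(t,\bx,\Box_\eps\bx)$. If $\Box_\eps$ is consistent, the chain rule and the uniform continuity of $DF$ on compact sets give
\[
\dot\bp_\eps=DF(t,\bx,\Box_\eps\bx)\cdot(1,\dot\bx,\Box_\eps\dot\bx)\to DF(t,\bx,\dot\bx)\cdot(1,\dot\bx,\ddot\bx)=\dot\bp.
\]
By Lemma \ref{lem} and the continuity of $\nabla_\bx\mathcal{L}$, the left hand side of (\ref{motion}) tends to $-\dot\bp+\nabla_\bx\mathcal{L}(t,\bx,\dot\bx)$. The six statements of Theorem \ref{thm} are therefore also equivalent to the convergence of D.E.L. to C.E.L. for all these lagrangians.
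\end{remark}

\end{document}
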